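# BOUNDED INFINITELY DIVISIBLE DENSITIES THAT CANNOT BE SIMULATED EXACTLY WITH ANALYTIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dickman law is the law of the perpetuity $U_1+U_1U_2+\cdots$, where the $U_i$'s are i.i.d. uniform $[0,1]$. For every $\epsilon>0$, we construct an explicit infinitely divisible law whose density is at most $1+\epsilon$ times the Dickman density and has essential infimum zero on every interval. No algorithm built from uniform random numbers, real constants, analytic functions, integer parts and comparisons generates it exactly. If infinite tables are allowed, integrability of the characteristic function $\phi$ guarantees a generator. We show that no weaker condition $\int|\phi|\,\omega(|\phi|)<\infty$ with $\omega(0+)=0$ does. Even for integrable $\phi$, generators limited to the four arithmetic operations and comparisons can be forced to have arbitrarily heavy running time tails. Among infinitely divisible densities with a given upper bound, the absence of a generator is typical in the sense of Baire category.

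**Keywords and phrases.** Random variate generation. Infinite divisibility. Perpetuities. Dickman distribution. Rejection method. Lower bounds.

**Mathematics Subject Classifications:** Primary 65C10. Secondary 60E07, 60E10.

## Introduction

A Vervaat perpetuity with parameter $\beta>0$ is a random variable
$$Z=W_1+W_1W_2+W_1W_2W_3+\cdots,$$
where $W_i=U_i^{1/\beta}$. It is infinitely divisible, with Lévy measure $\beta\,dy/y$ on $(0,1]$. The case $\beta=1$ is the Dickman law. Devroye (2001) generated $Z$ exactly by rejection, using Fourier inversion with error bounds to decide on acceptance. He proved that the expected time is finite for $\beta>5/3$. Faster methods, and methods for related infinitely divisible laws, were found by Fill and Huber (2010), Devroye and Fawzi (2010), Chi (2012), Cloud and Huber (2017), and Dassios, Qu and Lim (2019).

Devroye's paper ends with the informal suggestion that its methods carry over to infinitely divisible laws in Lévy or Kolmogorov form, once a dominating density has been found. We ask how far this is true. As a general principle it fails, and in the model described below no other method can succeed either. We give an explicit Lévy measure whose density is dominated by the Dickman density with rejection constant $1+\epsilon$, and for which there is no exact generator (theorem E1). Three refinements follow.

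- Among conditions of the form $\int|\phi|\,\omega(|\phi|)<\infty$, integrability of $\phi$ is the sharp condition for the existence of a generator (theorem E2).
- Integrability and domination together imply no bound on the running time of an arithmetic generator (theorem E3).
- The example is typical among bounded infinitely divisible densities (theorem E4).

The obstruction is elementary: a density that can be generated must be bounded away from zero on some interval. The difficulty is to violate this with a bounded infinitely divisible density, since the known results point toward regularity. An infinitely divisible density is positive almost everywhere on its support (Hudson and Tucker, 1975; see also Sharpe, 1969, and Brockett and Hudson, 1980). If a Lévy process has densities at all times, they can be taken lower semicontinuous (Hawkes, 1979). If these densities are all bounded, they can be taken continuous (Knopova and Schilling, 2013). A single bounded *symmetric* infinitely divisible density also has a continuous version. To our knowledge, no bounded infinitely divisible density with essential infimum zero on every interval has been exhibited before.

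The use of discrete Lévy measures on a sequence of scales to produce irregular laws is classical; see Orey (1968) and Sato (1999, section 27). Our estimates also multiply across scales, as for Riesz products. The new ingredient is an asymmetric building block that lowers the density at one place by much more than it raises it anywhere.

Throughout, $f$ is the Dickman density, $X$ is the random variable to be generated, $g$ is its density and $\phi$ is its characteristic function. We write $\langle x\rangle=x-\lfloor x\rfloor$. Inequalities between densities hold almost everywhere.

Real numbers are stored exactly. A *generator* is a possibly infinite decision tree in which each step does one of the following:

- draws a new independent uniform $[0,1]$ random variable, or loads a real constant;
- applies a real analytic function with open domain to earlier values (a run that leaves the domain is regarded as not halting);
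- branches on the sign or on the integer part of an earlier value;
- halts and returns an earlier value.

It is *exact* for $X$ if it halts with probability one and its output is distributed as $X$. This model permits arbitrary tables, powers, exp, log, and the sine and cosine integrals. In our explicit examples it also permits evaluation of $\phi$, which is entire. As in Devroye's paper, the target density is not supplied as a primitive. A generator is *arithmetic* if its only functions are $+,-,\times,/$ and it branches only on signs. The number of steps is denoted by $T$.

## Basic properties of generators

The facts in this section are elementary, and we claim no novelty for them.

**LEMMA G1.** *If a generator halts with positive probability, then the law of its output either has an atom or dominates a positive multiple of Lebesgue measure on some interval.*

PROOF. There are countably many halting paths. Fix one that has positive probability, and suppose that it draws $d$ uniforms. If $d=0$, there is an atom. Otherwise we claim that the inputs in $(0,1)^d$ that follow its first $k$ steps form an open set $O_k$ together with a null set, and that all values computed so far are analytic on $O_k$.

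Applying an analytic function preserves this property, because its domain is open. Consider a branch on a value $F$, and a connected component of $O_k$. If $F$ is constant there, the whole component takes one branch. If not, the set on which $F$ is an integer is null and relatively closed, and the branch is locally constant off this set. The claim follows by induction.

The output thus equals an analytic function $F$ on some ball. If $F$ is constant there, we have an atom. Otherwise its gradient is nonzero at some point. Near that point $F$ is one coordinate of a diffeomorphism, and a change of variables gives the lower bound. □

**LEMMA G2.** *Every lower semicontinuous density has an exact arithmetic generator.*

PROOF. On each dyadic interval of length $2^{-k}$, let $g_k$ be the infimum of $g$ over that interval. Then $g_k\uparrow g$, so $g=g_0+\sum_{k\ge1}(g_k-g_{k-1})$ is a countable mixture of uniform densities. Select a component by sequential search in a table of the weights, and sample it. □

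Lemma G2 applies whenever $\phi$ is integrable. We also recall that
$$\phi\ge0\ \text{ and }\ g\le K\qquad\text{imply}\qquad\int\phi\le2\pi K. \tag{1}$$
Indeed, $\int\phi(t)e^{-a^2t^2/2}dt$ is $2\pi$ times a Gaussian average of $g$, and we may let $a\downarrow0$.

REMARK: SYMMETRY. A symmetric infinitely divisible law has $\phi>0$. By (1), it has an exact generator if its density is bounded. Any counterexample must therefore exploit the argument of $\phi$.

## A compound Poisson building block

For an integer $q\ge400$, define
$$\lambda_q(y)=1+\frac\pi q\cot\frac{\pi y}q,\qquad 1\le y\le q-1 .$$
For $y\le q/2$, the second term lies in $[0,1/y]$. Also, $\lambda_q(y)+\lambda_q(q-y)=2$, so all the weights are nonnegative. Let
$$N=\sum_{y=1}^{q-1}yP_y,$$
where the $P_y$'s are independent Poisson $(\lambda_q(y))$ random variables. Its characteristic function is
$$\chi_q(\theta)=\exp\Big(\sum_y\lambda_q(y)(e^{i\theta y}-1)\Big).$$
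Pairing $y$ with $q-y$ shows that $\mathbb EN\le\sum y\le q^2/2$ and $\mathbb V\{N\}\le\sum y^2\le q^3/3$.

**LEMMA P1.** *Let $a$ be an integer, and take congruences modulo $q$.*

A. $\ q\,\mathbb P\{N\equiv a\}=1+e^{-q}-qe^{-q}\,\mathbb 1_{[a\equiv-1]}$.

B. $\ \mathbb E\{(N-\mathbb EN)^2\,\mathbb 1_{[N\equiv a]}\}\le q^2/2$.

C. *For a universal $c>0$ and all $|\theta|\le\pi$, $\ |\chi_q(\theta)|\le\exp(-c\min(q,q^3\theta^2))$.*

PROOF. Let $\theta=2\pi k/q$ with $1\le k\le q-1$. Sum the identity
$$\cot x\,\sin2kx=1+2\sum_{l=1}^{k-1}\cos2lx+\cos2kx$$
over $x=\pi y/q$, $1\le y\le q-1$. This gives Eisenstein's formula $\sum_y\cot(\pi y/q)\sin\theta y=q-2k$. By antisymmetry, $\sum_y\cot(\pi y/q)(\cos\theta y-1)=0$. Finally, $\sum_y(e^{i\theta y}-1)=-q$. Therefore
$$\chi_q(\theta)=e^{-q+i\pi(q-2k)/q}=-e^{-q}e^{-i\theta}. \tag{2}$$
Part A follows by discrete Fourier inversion.

For the same $\theta$, differentiating $\chi_q$ twice gives
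$$\mathbb E\{(N-\mathbb EN)^2e^{i\theta N}\}=\chi_q(\theta)\Big[\Big(\sum_y y\lambda_q(y)(e^{i\theta y}-1)\Big)^2+\sum_yy^2\lambda_q(y)e^{i\theta y}\Big].$$
This has modulus at most $e^{-q}(q^4+q^3/3)$. By inversion, the left side of B is at most $q^2/3+2q^4e^{-q}\le q^2/2$.

For C, put $m=\lfloor q/2\rfloor$. Then $-\log|\chi_q(\theta)|\ge\sum_{y=1}^m(1-\cos\theta y)$. If $|\theta|\ge2\pi/m$, we have $|\sum_{y=1}^m\cos\theta y|\le\pi/|\theta|\le m/2$, so the sum is at least $m/2$. Otherwise, keep the terms with $y\le m/2$ and use $1-\cos\theta y\ge2\theta^2y^2/\pi^2$. □

Thus, compared with the uniform law modulo $q$, one residue loses $q-1$ times as much as any other residue gains.

## The digits of a random series

Call a sequence of integers $(q_j)_{j\ge1}$ *admissible* if
$$q_1\ge400,\qquad q_{j+1}-q_j\in\{0,1\},\qquad\sum_je^{-q_j}<\infty .$$
For such a sequence, put $Q_0=1$ and
$$Q_j=q_1\cdots q_j,\qquad A=\prod_j(1+e^{-q_j}),\qquad\delta_j=\sqrt{q_j}\,e^{-q_j}.$$
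Let $N_1,N_2,\ldots$ be independent building blocks with parameters $q_1,q_2,\ldots$, and define
$$R=\sum_{j\ge1}\frac{N_j}{Q_j}.$$
We have $\mathbb ER\le\sum_jq_j^2/(2Q_j)$. The first term of this series is $q_1/2$, and successive ratios are at most $1/200$. Hence $\mathbb ER\le q_1-1$. Clearly, $R$ is infinitely divisible.

Put $R_j=Q_j\sum_{i>j}N_i/Q_i$ and $D_j=(N_j+\lfloor R_j\rfloor)\bmod q_j$. Then
$$R_{j-1}=\frac{N_j+R_j}{q_j},\qquad\langle R_{j-1}\rangle=\frac{D_j+\langle R_j\rangle}{q_j},\qquad\langle R_j\rangle=\langle Q_jR\rangle .$$
So the $D_j$'s are the mixed radix digits of $\langle R\rangle$, and $\lfloor R_j\rfloor$ is the carry into position $j$. The carry and the later digits depend only on $N_{j+1},N_{j+2},\ldots$. If an event $B$ of positive probability depends only on these variables, part A of lemma P1 gives
$$q_j\,\mathbb P\{D_j=d\mid B\}=1+e^{-q_j}-q_je^{-q_j}\,\mathbb P\{\lfloor R_j\rfloor\equiv d+1\ (\mathrm{mod}\ q_j)\mid B\}. \tag{3}$$

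**LEMMA D1.** *$R$ has a density $r$, and $\sum_{k\in\mathbb Z}r(x+k)\le A$.*

PROOF. Apply (3) for $j=n,n-1,\ldots,1$. Every value of $(D_1,\ldots,D_n)$ has probability at most $A/Q_n$. That is, $\langle R\rangle$ falls in each interval $[k/Q_n,(k+1)/Q_n)$ with probability at most $A$ times its length. As $n$ is arbitrary, $\langle R\rangle$ has a density bounded by $A$. □

The next lemma is the main step. The carry spreads the deficit of a building block over several residues. We show that it is spread over only $O(\sqrt{q_j})$ residues, even after conditioning on arbitrarily many later digits.

**LEMMA D2.** *For $0\le m<n$, there is an interval $I\subset[0,1)$ of length $Q_m/Q_n$ such that*
$$\mathbb P\{\langle Q_mR\rangle\in I\}\le|I|\exp\Big(-\frac1{10}\sum_{j=m+1}^n\delta_j\Big).$$

PROOF. We choose digits $d_n,d_{n-1},\ldots,d_{m+1}$, in that order. Let $B_n$ be the sure event, let $B_{j-1}=B_j\cap[D_j=d_j]$, and set
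$$v_j=\mathbb E\{(R_j-\mathbb ER_j)^2\mid B_j\}.$$
We maintain the inequality $v_j\le q_j$ for $m<j\le n$. Initially,
$$v_n\le\sum_{i>n}\frac{q_i^3}{3(q_{n+1}\cdots q_i)^2}\le\frac23q_{n+1}\le q_n,$$
since successive terms have ratio less than $1/2$.

Assume that $v_j\le q_j$, and write $q=q_j$. Given $B_j$, we have $|R_j-\mathbb ER_j|<2\sqrt q$ with probability at least $3/4$. On that event, $\lfloor R_j\rfloor$ takes at most $4\sqrt q+2\le5\sqrt q$ values. Some residue modulo $q$ therefore has conditional probability at least $0.15/\sqrt q$. Choose $d_j$ so that $d_j+1$ is this residue. By (3) and $\sqrt q\ge20$,
$$0.99\le q\,\mathbb P\{D_j=d_j\mid B_j\}\le1+e^{-q}-0.15\sqrt q\,e^{-q}\le1-\frac{\delta_j}{10}. \tag{4}$$

Given $N_{j+1},N_{j+2},\ldots$, the event $[D_j=d_j]$ prescribes the residue of $N_j$. Parts B and A of lemma P1 thus yield
$$\mathbb E\{(N_j-\mathbb EN_j)^2\mathbb 1_{[D_j=d_j]}\mid B_j\}\le\frac{q^2}2,\qquad
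\mathbb E\{(R_j-\mathbb ER_j)^2\mathbb 1_{[D_j=d_j]}\mid B_j\}\le\frac{2v_j}q\le2 .$$
By Minkowski's inequality and the lower bound in (4),
$$v_{j-1}\le\frac q{0.99}\cdot\frac1{q^2}\Big(\frac q{\sqrt2}+\sqrt2\Big)^2=\frac{(q+2)^2}{1.98\,q}\le q-1 .$$
For $j>1$ this is at most $q_{j-1}$, which completes the induction.

The event $B_m$ says that $\langle Q_mR\rangle$ lies in a certain interval of length $Q_m/Q_n$. Multiply the upper bounds in (4). □

Define $\Delta_m=\sum_{j>m}\delta_j\in(0,\infty]$, and let $V(h)$ be the total variation of a function $h$ on the line.

**LEMMA D3.** *Let $S$ be integer-valued and independent of $R$, let $M>0$, and let $g$ be the density of $X=(S+R)/M$. If $0\le h\le g$ and $V(h)<\infty$, then for every $m$,*
$$\int h\le e^{-\Delta_m/10}+\frac{V(h)}{MQ_m}.$$
*In particular, if $\sum_j\delta_j=\infty$, then $g$ has essential infimum zero on every interval.*

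PROOF. Take $I$ from lemma D2. The set $E=\{x:\langle MQ_mx\rangle\in I\}$ has period $\ell=1/(MQ_m)$. On each period $J$,
$$\int_{J\cap E}h\ge|I|\,\ell\inf_Jh\ge|I|\Big(\int_Jh-\ell\,(\sup_Jh-\inf_Jh)\Big).$$
Summing over the periods, and using that $Q_mS$ is an integer, we obtain
$$|I|\Big(\int h-\ell V(h)\Big)\le\int_Eg=\mathbb P\{\langle Q_mR\rangle\in I\}.$$
Apply lemma D2, divide by $|I|$, and let $n\to\infty$. For the last statement, take for $h$ a multiple of the indicator of a bounded interval, and let $m\to\infty$. □

## Domination by the Dickman density

Let $\gamma$ be Euler's constant. We use the following standard facts (see Arratia, Barbour and Tavaré, 2003). The density $f$ equals $e^{-\gamma}$ on $(0,1]$, is nonincreasing on $(0,\infty)$, and satisfies $xf(x)=\int_0^1f(x-y)\,dy$.

Put $L=q_1^2$ and $M=L+q_1$. Let $P'_k$ be Poisson $(1/k)$ random variables, independent of each other and of $R$, and define
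$$S=\sum_{k=1}^LkP'_k,\qquad X=\frac{S+R}M. \tag{5}$$
The sum $S$ is the usual lattice approximation of the Dickman law. The random variable $X$ is infinitely divisible, with $\phi(t)=\exp\int(e^{ity}-1)\,\nu(dy)$. Its Lévy measure $\nu$ has mass $1/k$ at $k/M$ for $1\le k\le L$, and mass $\lambda_{q_j}(y)$ at $y/(MQ_j)$ for $j\ge1$ and $1\le y<q_j$.

**LEMMA U1.** *The density of (5) satisfies $g\le bf$, where $b=A(1+1/q_1)$.*

PROOF. Let $p_k=\mathbb P\{S=k\}$. Differentiating the generating function gives $kp_k=\sum_{i=1}^{\min(k,L)}p_{k-i}$. By induction,
$$p_k\le p_0=\exp\Big(-\sum_{i\le L}1/i\Big)\le e^{-\gamma}/L.$$
By lemma D1,
$$g(x)=M\sum_kp_k\,r(Mx-k)\le be^{-\gamma}.$$
This proves the lemma for $x\le1$.

Let $\kappa(dy)=y\,\nu(dy)$. The identity $\phi'(t)=i\phi(t)\int e^{ity}\kappa(dy)$ says that
$$xg(x)=\int g(x-y)\,\kappa(dy)$$
almost everywhere. The measure $\kappa$ has mass $1/M$ at each of $1/M,\ldots,L/M$, and mass $\mathbb ER/M\le(q_1-1)/M$ in $(0,1/M)$. Its total mass is therefore at most $1-1/M$. For $(k-1)/M<y\le k/M$ with $2\le k\le L$, we have $\kappa([y,1])=(L-k+1)/M\le1-y$. It follows that $\kappa([y,1])\le1-y$ for all $y\in[0,1]$.

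For $x>1$, the function $y\mapsto f(x-y)$ is nonnegative and nondecreasing on $[0,1]$. Hence
$$\int f(x-y)\,\kappa(dy)\le\int_0^1f(x-y)\,dy=xf(x).$$
Let $\eta$ be the essential supremum of $(g-bf)^+$, which is finite. For almost all $x>1$,
$$x\,(g-bf)(x)\le\int(g-bf)(x-y)\,\kappa(dy)\le(1-1/M)\,\eta .$$
Thus $\eta\le(1-1/M)\eta$, and $\eta=0$. □

## The full example

It remains to choose the sequence. Given $q_1\ge400$ and weights $w_q\ge0$, list the integers $q\ge q_1$ in increasing order, with $q$ repeated
$$1+\big\lfloor w_qe^q/\sqrt q\big\rfloor$$
times. The resulting sequence satisfies
$$\log A\le\sum_je^{-q_j}\le2e^{-q_1}+\sum_{q\ge q_1}\frac{w_q}{\sqrt q},\qquad
w_q\le\sum_{j:\,q_j=q}\delta_j\le w_q+\sqrt q\,e^{-q}. \tag{6}$$
It is admissible if $\sum w_q/\sqrt q<\infty$.

**THEOREM E1.** *Take $w_q=1/q$ and define $X$ by (5). Then $X$ is infinitely divisible, with Lévy measure carried by the rationals in $(0,1)$, and the following hold.*

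A. *If $q_1=400$, then $g\le1.11f$. For any $\epsilon>0$, we have $g\le(1+\epsilon)f$ when $q_1$ is large enough.*

B. *The essential infimum of $g$ on every interval is zero.*

C. *$X$ has no exact generator. In fact, a generator for which $\mathbb P\{\text{halt with output in }B\}\le\mathbb P\{X\in B\}$ for all Borel sets $B$ halts with probability zero.*

PROOF. By (6), $\log A\le2e^{-q_1}+2/\sqrt{q_1-1}$, so part A follows from lemma U1. Also, $\sum_j\delta_j\ge\sum_q1/q=\infty$, so part B follows from lemma D3. The output of a generator as in part C has no atoms. By part B, its law dominates no positive multiple of Lebesgue measure on an interval. Now apply lemma G1. □

REMARK: THE ACCEPTANCE STEP. Rejection from the Dickman law would need at most $1+\epsilon$ candidates on average. What cannot be carried out is the decision to accept. In particular, there are no continuous approximations $g_n$ and continuous error bounds $e_n$ with $|g-g_n|\le e_n\to0$. If there were, some $g_n-e_n$ would be a continuous lower bound for $g$ that is positive somewhere.

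## Refinement 1: Almost integrable characteristic functions

The series that governs the gaps in the density also controls the characteristic function. The following bound is proved in the Appendix.

**LEMMA F1.** *There is a universal constant $C$ such that, for every admissible sequence and $1\le s\le2$, the characteristic function of (5) satisfies*
$$\int|\phi|^s\le2\pi M\exp\Big(C\sum_j\sqrt{q_j}\,e^{-sq_j}\Big).$$

Take $s=1$ and combine this with lemmas G1, G2 and D3. For the family (5), we obtain the exact criterion
$$X\text{ has an exact generator}\iff\sum_j\sqrt{q_j}\,e^{-q_j}<\infty\iff\int|\phi|<\infty .$$
The divergence of the last integral can be made as slow as we please.

**THEOREM E2.** *Let $\epsilon>0$, and let $\omega:[0,1]\to[0,1]$ be nondecreasing with $\omega(0+)=0$. There is an infinitely divisible law with density $g\le(1+\epsilon)f$ and no exact generator, for which*
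$$\int|\phi(t)|\,\omega(|\phi(t)|)\,dt<\infty\qquad\text{and}\qquad\int|\phi|^s<\infty\ \text{ for all }s>1 .$$

PROOF. Choose $1/e\ge u_1>u_2>\cdots\to0$ with $\omega(u_k)\le e^{-k^2}$. Then choose integers $\ell_1<\ell_2<\cdots$ with
$$\ell_i\ge\max\big(4^iq_1,\ i\log(1/u_i)\big).$$
Set $w_q=1$ if $q$ is one of the $\ell_i$'s, and $w_q=0$ otherwise. By (6), $\log A\le2e^{-q_1}+1/\sqrt{q_1}$ and $\sum_j\delta_j=\infty$. For large $q_1$, the random variable (5) thus has $g\le(1+\epsilon)f$ and no exact generator.

Put $s_k=1+1/\log(1/u_k)$. For $i\ge k$, we have $(s_k-1)\ell_i\ge i$. By (6),
$$\sum_j\sqrt{q_j}\,e^{-s_kq_j}\le1+\sum_ie^{-(s_k-1)\ell_i}\le k+1 .$$
Since $s_k\downarrow1$ and $|\phi|\le1$, lemma F1 gives the second assertion. As $u_k^{1-s_k}=e$, it also gives
$$\int_{|\phi|>u_k}|\phi|\le e\int|\phi|^{s_k}\le2\pi eM\,e^{C(k+1)} .$$
Consequently,
$$\int|\phi|\,\omega(|\phi|)\le\int_{|\phi|>u_1}|\phi|+\sum_{k\ge1}e^{-k^2}\int_{|\phi|>u_{k+1}}|\phi|<\infty.\qquad\square$$

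## Refinement 2: Complexity when a generator exists

We now assume that $\phi$ is integrable, so that an arithmetic generator exists. One might hope for finite expected time, as in theorem C2 of Devroye (2001). The next lemma limits what can be done in $n$ steps.

**LEMMA C1.** *For each $n$ there is a finite $K(n)$ with the following property. If an arithmetic generator is exact for a density bounded by $2$, then the measure $\mathbb P\{T\le n,\ \text{output}\in\cdot\,\}$ has a density $h$ with $V(h)\le4K(n)$.*

PROOF. We use three known results.

1. The volumes of the fibers of a semialgebraic family, when finite, are given by a polynomial in globally subanalytic functions of the parameters and their logarithms (Comte, Lion and Rolin, 2000). They are thus definable in the structure $\mathbb R_{\mathrm{an},\exp}$.
2. This structure is o-minimal (van den Dries and Miller, 1994).
3. In an o-minimal structure, each member of a definable family of functions on $\mathbb R$ is continuous and monotone on each of finitely many open intervals that cover all but finitely many points. The number of intervals is bounded over the family (van den Dries, 1998, chapter 3).

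Apart from the values of the constants, there are finitely many possibilities for the first $n$ levels of an arithmetic generator. Fix one, and let $\mathbf c$ be its vector of constants. Consider the triples $(\mathbf c,x,\mathbf u)$, with $\mathbf u\in[0,1]^n$, for which the run on input $\mathbf u$ halts within $n$ steps with output at most $x$. They form a semialgebraic set. Hence
$$H(\mathbf c,x)=\mathbb P\{T\le n,\ \text{output}\le x\}$$
is definable. So is $\partial H/\partial x$, which we set to zero where it does not exist. This derivative has at most $K(n)$ continuous monotone pieces, where $K(n)$ depends neither on $\mathbf c$ nor on the tree.

For a generator as in the lemma, $H(\mathbf c,\cdot)$ is absolutely continuous with derivative in $[0,2]$. Each monotone piece of the derivative, extended by zero, has total variation at most $4$. □

**THEOREM E3.** *Let $\epsilon>0$, and let $a_n>0$ tend to zero. There is an infinitely divisible law with integrable characteristic function and continuous density $g\le(1+\epsilon)f$ such that every exact arithmetic generator for it satisfies*
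$$\mathbb P\{T>n\}\ge a_n\qquad\text{for all }n\text{ with }a_n\le1/80 .$$

PROOF. Assume that $\epsilon\le1$, so that $(1+\epsilon)f\le2$. For $i\ge1$, let $\mathcal N_i$ be the finite set of all $n$ with $2^{-i-1}<40a_n\le2^{-i}$. Choose integers $q_1<\ell_1<\ell_2<\cdots$ such that
$$\ell_i-1\ge160\cdot2^iK(n)\qquad\text{for all }n\in\mathcal N_i.$$
Set $w_{\ell_i}=2^{-i}$, and $w_q=0$ otherwise. By (6), $\log A\le2e^{-q_1}+1/\sqrt{q_1}$ and $\sum_j\delta_j<\infty$. For large $q_1$, lemmas U1 and F1 show that (5) has $g\le(1+\epsilon)f$ and integrable $\phi$.

Let $n\in\mathcal N_i$, and let $m$ be the last index with $q_m<\ell_i$. Then $Q_m\ge\ell_i-1$ and $\Delta_m\ge2^{-i}$. By lemmas C1 and D3,
$$\mathbb P\{T\le n\}\le e^{-2^{-i}/10}+\frac{4K(n)}{\ell_i-1}\le1-\frac{2^{-i}}{20}+\frac{2^{-i}}{40}\le1-a_n.\qquad\square$$

For example, $a_n=1/\log(n+2)$ forces $\mathbb E\log T=\infty$ for every exact arithmetic generator.

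## Refinement 3: The typical bounded density

For $\Lambda>0$, let $\mathcal D_\Lambda$ be the set of infinitely divisible densities on the line that are bounded by $\Lambda$. It is complete in the $L_1$ metric, because infinite divisibility is preserved under weak limits.

**THEOREM E4.** *The densities with essential infimum zero on every interval form a dense $G_\delta$ subset of $\mathcal D_\Lambda$. None of them has an exact generator.*

PROOF. The last statement follows from lemma G1. For an interval $J$ with rational endpoints and $k\ge1$, the set $\{g:g\ge1/k\text{ on }J\}$ is closed. Our set is the complement of the union of these, so it is a $G_\delta$.

To prove that it is dense, let $Y$ have density $p\in\mathcal D_\Lambda$. After a slight dilation, we may assume that $p\le\Lambda'<\Lambda$. Adding an independent exponential random variable of rate $\tau$ gives the density
$$p_\tau(x)=\mathbb E\{\tau e^{-\tau(x-Y)}\mathbb 1_{[Y\le x]}\}.$$
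It is bounded by $\Lambda'$, and it is Lipschitz with constant $\tau\Lambda$ because $p_\tau'=\tau(p-p_\tau)$. As $p_\tau\to p$ in $L_1$ when $\tau\to\infty$, it suffices to approximate $p_\tau$ for fixed $\tau$.

The law of $Y$ is a weak limit of compound Poisson laws. By rounding their jumps, we find compound Poisson random variables $Y_M$ with jumps in $\mathbb Z/M$ that tend to $Y$ in law as $M\to\infty$. The distribution functions converge uniformly, since the limit is continuous. Let $G_M$ be independent of $Y_M$, with $\mathbb P\{G_M=k\}=(1-e^{-\tau/M})e^{-\tau k/M}$ for $k\ge0$. Then $S_M=MY_M+G_M$ is integer-valued and infinitely divisible, and
$$M\,\mathbb P\{S_M=k\}=M(1-e^{-\tau/M})\,\mathbb E\{e^{-\tau(k/M-Y_M)}\mathbb 1_{[Y_M\le k/M]}\}=p_\tau(k/M)+o(1).$$
The error is uniform in $k$, because the integrand, as a function of $Y_M$, has total variation $2$.

Take an independent $R$ as in theorem E1, with $A\Lambda'<\Lambda$. The density of $(S_M+R)/M$ is
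$$g_M(x)=\sum_kM\,\mathbb P\{S_M=k\}\,r(Mx-k).$$
By lemma D1, $g_M\in\mathcal D_\Lambda$ for large $M$. By lemma D3, it has essential infimum zero on every interval. The Lipschitz bound gives
$$g_M(x)\le Ap_\tau(x)+o(1)+\frac{\tau\Lambda}M\sum_k(Mx-k)\,r(Mx-k).$$
The last sum is nonnegative, has period $1/M$, and has mean value $\mathbb ER$. So $\int_J(g_M-Ap_\tau)^+\to0$ for every bounded interval $J$. The laws of $(S_M+R)/M$ converge weakly, and are therefore tight. It follows that
$$\limsup_{M\to\infty}\int|g_M-p_\tau|=2\limsup_{M\to\infty}\int(g_M-p_\tau)^+\le2(A-1).$$
Finally, $A$ can be taken arbitrarily close to one. □

## Extensions

The law of theorem E2 is the law at time one of a subordinator $(X_t)$. For $t>1/2$, $X_t$ has a square integrable density. For $t>1$, its characteristic function is integrable, so it has an exact generator. For $0<t\le1$ it has none. Indeed, $X_t$ has no atoms because its Lévy measure is infinite, and a lower bound on an interval would pass to $X_1$ by convolution. Exact generation thus becomes possible immediately after time one, although the density is already bounded at time one.

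Our conditions concern the size of $|\phi|$ in an integral sense. The Vervaat laws also satisfy the pointwise bound $|\phi(t)|=O(|t|^{-\beta})$, which implies integrability when $\beta>1$. We do not know whether such a bound with $0<\beta\le1$ guarantees an exact generator for a bounded infinitely divisible density.

## Appendix

PROOF OF LEMMA F1. Let $\phi_R$ be the characteristic function of $R$. As $|\phi(t)|\le|\phi_R(t/M)|$, it suffices to bound $\int|\phi_R|^s$.

The function $|\chi_{q_j}|^s$ is the characteristic function of a symmetric compound Poisson random variable $N_j'$, with Lévy masses $s\lambda_{q_j}(y)/2$ at $\pm y$. Take these independent. Since $\mathbb E|N'_j|\le q_j^2$, the series $R'=\sum_jN_j'/Q_j$ converges absolutely with probability one. Its characteristic function is $|\phi_R|^s$. Define $R_j'$ and $D_j'$ from the $N_j'$ as before. By (2),
$$q_j\,\mathbb P\{N_j'\equiv a\ (\mathrm{mod}\ q_j)\}=1-e^{-sq_j}+q_je^{-sq_j}\mathbb 1_{[a\equiv0]}.$$
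Fix digits $d_1,\ldots,d_n$, and let $B_j$ be the event that $D'_i=d_i$ for $j<i\le n$. Put $\rho_j=\mathbb P\{\lfloor R_j'\rfloor\equiv d_j\ (\mathrm{mod}\ q_j)\mid B_j\}$. As in (3),
$$\tfrac12\le q_j\,\mathbb P\{D_j'=d_j\mid B_j\}\le1+q_je^{-sq_j}\rho_j. \tag{7}$$

We bound $\rho_j$ for $j<n$. Note that
$$N'_{j+1}+\lfloor R'_{j+1}\rfloor=q_{j+1}\lfloor R_j'\rfloor+D'_{j+1}.$$
Given $N'_{j+2},N'_{j+3},\ldots$, the two conditions $\lfloor R'_j\rfloor\equiv d_j\pmod{q_j}$ and $D'_{j+1}=d_{j+1}$ therefore prescribe $N'_{j+1}$ modulo $m=q_jq_{j+1}$. By Fourier inversion and part C of lemma P1, each such residue has probability at most
$$\frac1m\sum_{-m/2<k\le m/2}\big|\chi_{q_{j+1}}(2\pi k/m)\big|\le e^{-cq_j}+\frac1{q_j^2}\sum_{k\in\mathbb Z}e^{-ck^2/q_j}\le C'q_j^{-3/2},$$
with $C'$ universal. Dividing by $\mathbb P\{D'_{j+1}=d_{j+1}\mid B_{j+1}\}\ge1/(2q_{j+1})$, we obtain $\rho_j\le C/\sqrt{q_j}$ with $C=4C'$.

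For $j=n$, use $\rho_n\le1$. Multiplying the bounds in (7) gives
$$Q_n\,\mathbb P\{D_1'=d_1,\ldots,D_n'=d_n\}\le(1+q_ne^{-q_n})\exp\Big(C\sum_j\sqrt{q_j}\,e^{-sq_j}\Big).$$
Since $q_n\to\infty$, the density of $\langle R'\rangle$ exists and is bounded by the exponential factor. The same is then true for $R'$. Its characteristic function $|\phi_R|^s$ is nonnegative, so (1) completes the proof. □

## References

R. Arratia, A. D. Barbour, and S. Tavaré, *Logarithmic Combinatorial Structures: A Probabilistic Approach*, European Mathematical Society, Zürich, 2003.

P. L. Brockett and W. N. Hudson, "Zeros of the densities of infinitely divisible measures," *Annals of Probability*, vol. 8, pp. 400–403, 1980.

Z. Chi, "On exact sampling of nonnegative infinitely divisible random variables," *Advances in Applied Probability*, vol. 44, pp. 842–873, 2012.

K. Cloud and M. Huber, "Fast perfect simulation of Vervaat perpetuities," *Journal of Complexity*, vol. 42, pp. 19–30, 2017.

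G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois Journal of Mathematics*, vol. 44, pp. 884–888, 2000.

A. Dassios, Y. Qu, and J. W. Lim, "Exact simulation of generalised Vervaat perpetuities," *Journal of Applied Probability*, vol. 56, pp. 57–75, 2019.

L. Devroye, "Simulating perpetuities," *Methodology and Computing in Applied Probability*, vol. 3, pp. 97–115, 2001.

L. Devroye and O. Fawzi, "Simulating the Dickman distribution," *Statistics and Probability Letters*, vol. 80, pp. 242–247, 2010.

L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel Journal of Mathematics*, vol. 85, pp. 19–56, 1994.

J. A. Fill and M. L. Huber, "Perfect simulation of Vervaat perpetuities," *Electronic Journal of Probability*, vol. 15, pp. 96–109, 2010.

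J. Hawkes, "Potential theory of Lévy processes," *Proceedings of the London Mathematical Society*, vol. 38, pp. 335–352, 1979.

W. N. Hudson and H. G. Tucker, "On admissible translates of infinitely divisible distributions," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 32, pp. 65–72, 1975.

V. Knopova and R. L. Schilling, "A note on the existence of transition probability densities of Lévy processes," *Forum Mathematicum*, vol. 25, pp. 125–149, 2013.

S. Orey, "On continuity properties of infinitely divisible distribution functions," *Annals of Mathematical Statistics*, vol. 39, pp. 936–937, 1968.

K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, Cambridge, 1999.

M. Sharpe, "Zeroes of infinitely divisible densities," *Annals of Mathematical Statistics*, vol. 40, pp. 1503–1505, 1969.
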